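\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{df}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calF}{\mathcal{F}}

\begin{document}

\title{A Short Proof of the Rayleigh-Normal Expansion for Conversions of
I.I.D.\ Distributions and Pure Entangled States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ and $Q$ be probability distributions on finite sets that have positive
entropies and are not both uniform on their supports.
Kumagai and Hayashi determined, up to $o(\sqrt n)$, how many independent copies
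of $Q$ can be produced from $n$ independent copies of $P$ with a fixed fidelity
$\tau\in(0,1)$, either by a deterministic map or by a majorization conversion.
The second-order term is given by a quantile of their Rayleigh-normal
distribution.
We give a short and self-contained proof of the whole theorem.
We express both the optimal fidelity of majorization conversion and the
Rayleigh-normal distribution function by one explicit integral.
The expansion then follows from the central limit theorem and dominated
convergence, and a one-shot rounding inequality transfers it to deterministic
maps.
By a known reduction, the expansion also holds for LOCC conversion between
finite-dimensional bipartite pure entangled states that are not both maximally
entangled.
\end{abstract}

\begin{IEEEkeywords}
Random number conversion, majorization, fidelity, second-order asymptotics,
Rayleigh-normal distribution, LOCC conversion.
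\end{IEEEkeywords}

\section{Introduction}

The conversion theorem of Kumagai and Hayashi \cite{KH17} joins three subjects.
In probability theory, it introduces a family of distributions through a
variational problem.
In information theory, it shows that this family governs random number
conversion at the second order.
In quantum information theory, it gives the second-order rate of conversion
between pure entangled states.
This paper proves the theorem again, under the same assumptions, by a much
shorter argument.
Below we explain what changes in each subject and which ideas come from earlier
work.

\subsection{Contribution to Probability Theory}

The Rayleigh-normal distribution function $Z_v$ is defined by maximizing the
fidelity with a normal density under an order constraint.
In \cite{KH17}, this problem is solved separately for $v<1$, $v=1$ and $v>1$,
and the properties of $Z_v$ are derived by studying the roots of two
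transcendental equations.
We show that, for all $v\ge0$ and $\mu\in\R$,
\begin{equation}
\sqrt{1-Z_v(\mu)}
=\frac14\int_0^\infty\inf_{x\in\R}\bigl\{1-\Phi(x)+t\,\Phi_{\mu,v}(x)\bigr\}
\frac{dt}{t^{3/2}},
\label{intro-Z}
\end{equation}
where $\Phi_{\mu,v}$ is the normal distribution function with mean $\mu$ and
variance $v$, and $\Phi=\Phi_{0,1}$.
The symmetry, continuity and invertibility of $Z_v$ can be read from
\eqref{intro-Z} without locating any root.
Writing the fidelity as a mixture of testing errors is a classical device
(see \cite{LV06}).
To our knowledge, the formula \eqref{intro-Z} is new.

\subsection{Contribution to Conventional Information Theory}

Let $P$ and $Q$ be distributions on finite sets with positive entropies $H(P)$
and $H(Q)$, and fix $\tau\in(0,1)$.
Let $L_n^{\calD}(P,Q|\tau)$ and $L_n^{\calM}(P,Q|\tau)$ be the largest numbers
of copies of $Q$ obtainable from $P^n$ with fidelity at least $\tau$ by
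deterministic and by majorization conversions.
When $P$ is not uniform on its support, the theorem of \cite{KH17} says that
both numbers equal
\[
\frac{H(P)}{H(Q)}n+\frac{Z_{C_{P,Q}}^{-1}(1-\tau^2)}{D_{P,Q}}\sqrt n+o(\sqrt n)
\]
with explicit constants $C_{P,Q}$ and $D_{P,Q}$.
A companion formula holds when $Q$ is not uniform on its support.

The original proof uses three different arguments for a uniform source, a
uniform target and the non-uniform case.
In the last case, the direct part cuts both distributions into blocks, rounds
block by block, and refines the partition after letting $n\to\infty$.
The converse part uses another discretization and a comparison lemma whose
hypotheses are checked in four cases.
Chubb, Tomamichel and Korzekwa \cite{CTK18} adapted these tools to
thermodynamic conversion.
Lipka-Bartosik et al.\ \cite{LCRTK24}, building on Renes \cite{Ren16}, found a
simpler derivation when the error is measured by the trace distance.
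That criterion leads to a different limit distribution, so their result does
not give the theorem for the fidelity.

Our proof rests on two one-shot statements for distributions on finite sets.
Write $F^{\calD}$ and $F^{\calM}$ for the optimal fidelities, and $P[l]$ for
the sum of the $l$ largest probabilities of $P$.
Then
\begin{align}
F^{\calM}(P\to Q)
&=\frac14\int_0^\infty\min_{l\ge0}\bigl\{1-P[l]+t\,Q[l]\bigr\}\frac{dt}{t^{3/2}},
\label{intro-M}\\
F^{\calD}(P\times T\to Q)
&\ge F^{\calM}(P\to Q)-\sqrt{\max\nolimits_zT(z)}
\label{intro-D}
\end{align}
for every auxiliary distribution $T$.
The central limit theorem carries \eqref{intro-M} into \eqref{intro-Z}, which
settles the direct and converse parts for majorization conversions together.
Spending $o(\sqrt n)$ copies of the source as $T$ in \eqref{intro-D} settles
deterministic conversions.
No partition is refined, and a uniform source or target needs no separate
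conversion scheme.

Both statements have close predecessors.
The distribution that attains \eqref{intro-M} is that of Vidal, Jonathan and
Nielsen \cite{VJN00}, who computed the one-shot optimum by a recursion.
Meroi et al.\ \cite{MMLBB26} describe it as a taut string and show that it is
optimal for all $f$-divergences.
What we add is the form \eqref{intro-M} of the optimal value, in which the
optimizer does not appear and the limit can be taken under the integral sign.
The map behind \eqref{intro-D} is an interval construction in the tradition of
Han and Hoshi \cite{HH97}; see also Altu\u{g} and Wagner \cite{AW12} on
approximate source simulation.
The principle that a little extra randomness turns majorization into a
deterministic map appears in Li \cite[Theorem~8]{Li21}, where an independent
geometric variable gives an exact conversion.
We prove \eqref{intro-M} and \eqref{intro-D} directly, and the proof of the
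main theorem quotes no result from these papers or from \cite{KH17}.

\subsection{Contribution to Quantum Information Theory}

For finite-dimensional bipartite pure states, conversion by local operations
and classical communication (LOCC) reduces to majorization conversion of the
squared Schmidt coefficients \cite{Nie99,VJN00}.
Hence our argument also shortens the derivation of the LOCC expansion of
\cite{KH17} for entangled states that are not both maximally entangled.
We use the reduction as a known result.

\subsection{Outline of This Paper}

Section~\ref{sec:RN} proves \eqref{intro-Z} and collects the properties of
$Z_v$.
Section~\ref{sec:oneshot} proves \eqref{intro-M} and \eqref{intro-D}.
Section~\ref{sec:asymptotic} states and proves the main theorem,
Section~\ref{sec:quantum} applies it to entangled states, and
Section~\ref{sec:conclusion} concludes.
The auxiliary statements are proved in the appendices.
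Appendix~\ref{app:closed} recovers the closed form of $Z_v$ and is not needed
for the main theorem.

\section{Rayleigh-Normal Distribution}\label{sec:RN}

\subsection{Integral Formula for Rayleigh-Normal Distribution}

For $v>0$, let $\phi_{\mu,v}$ be the density of $\Phi_{\mu,v}$, and put
$\phi=\phi_{0,1}$.
By $\Phi_{\mu,0}$ we mean the distribution function of the point mass at $\mu$.
All distribution functions are right continuous.
For non-negative functions $p$ and $q$ on $\R$, put
$\calF(p,q):=\int_\R\sqrt{p(x)q(x)}\,dx$.

\begin{df}[\cite{KH17}]\label{df:Z}
The Rayleigh-normal distribution functions are $Z_0:=\Phi$ and, for $v>0$,
\[
Z_v(\mu):=1-\sup_A\calF(A',\phi_{\mu,v})^2,
\]
where the supremum is over continuously differentiable non-decreasing functions
$A$ on $\R$ with $\Phi\le A\le1$.\footnote{Requiring $A$ to be strictly
increasing gives the same supremum, since $A$ can be replaced by
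$(1-\epsilon)A+\epsilon\Phi$.}
\end{df}

Let $\nu$ be the measure $\frac14t^{-3/2}dt$ on $(0,\infty)$.
For all $p,q\ge0$,
\begin{equation}
\sqrt{pq}=\int\min\{p,tq\}\,d\nu(t).
\label{sqrt}
\end{equation}
Indeed, both sides vanish if $pq=0$, and otherwise each of the ranges $t<p/q$
and $t>p/q$ contributes $\sqrt{pq}/2$.
For distribution functions $G$ and $K$ on $\R$, we define
\begin{equation}
m_{G,K}(t):=\inf_{x\in\R}\{1-G(x)+tK(x)\},\qquad
J(G,K):=\int m_{G,K}(t)\,d\nu(t).
\label{J}
\end{equation}
The function $m_{G,K}$ is concave, and hence continuous, on $(0,\infty)$.
Letting $x\to\pm\infty$ gives
\begin{equation}
0\le m_{G,K}(t)\le\min\{1,t\}.
\label{dom}
\end{equation}
The right-hand side has $\nu$-integral $1$ by \eqref{sqrt}, and it is the
dominating function in every use of dominated convergence below.

We need two lemmas on $J$, which are proved in Appendix~\ref{app:J}.

\begin{lem}\label{lem:c}
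Given distribution functions $G$ and $K$, let $c$ be the pointwise infimum on
$[0,1]$ of all affine functions $\ell$ with $\ell\circ K\ge G$.
Then $c$ is concave, continuous and non-decreasing, with $c\ge0$, $c(1)=1$ and
$c\circ K\ge G$.
Moreover,
\[
\int_0^1\sqrt{c'(u)}\,du\ge J(G,K).
\]
\end{lem}

\begin{lem}\label{lem:J}
Let $G$ and $K$ be the distribution functions of real random variables $X$ and
$Y$.
\begin{itemize}
\item[(i)] $J(G,K)$ is unchanged when $(X,Y)$ is replaced by $(sX+r,sY+r)$ with
$s>0$ and $r\in\R$, or by $(-Y,-X)$.
\item[(ii)] If distribution functions $G_n$ and $K_n$ converge weakly to $G$
and $K$, and at least one of $G$ and $K$ is continuous, then
$J(G_n,K_n)\to J(G,K)$.
\end{itemize}
\end{lem}

\begin{thm}\label{thm:Z}
For all $v\ge0$ and $\mu\in\R$, we have
$\sqrt{1-Z_v(\mu)}=J(\Phi,\Phi_{\mu,v})$.
\end{thm}

\begin{IEEEproof}
For $v=0$, the infimum in \eqref{J} is $\min\{1-\Phi(\mu),t\}$, and
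\eqref{sqrt} gives the claim.
Let $v>0$.
If $A$ is as in Definition~\ref{df:Z}, then for all $t>0$ and $x\in\R$,
\[
\int_\R\min\{A',t\phi_{\mu,v}\}
\le\int_x^\infty A'+t\int_{-\infty}^x\phi_{\mu,v}
\le1-\Phi(x)+t\Phi_{\mu,v}(x).
\]
Take the infimum over $x$ and integrate against $\nu$.
By \eqref{sqrt} and Tonelli's theorem,
$\calF(A',\phi_{\mu,v})\le J(\Phi,\Phi_{\mu,v})$.

For the reverse inequality, take $c$ from Lemma~\ref{lem:c} with
$(G,K)=(\Phi,\Phi_{\mu,v})$ and put $A:=c\circ\Phi_{\mu,v}$.
Then $A$ is non-decreasing, $\Phi\le A\le1$, and the substitution
$u=\Phi_{\mu,v}(x)$ gives
\begin{equation}
\calF(A',\phi_{\mu,v})=\int_0^1\sqrt{c'(u)}\,du\ge J(\Phi,\Phi_{\mu,v}).
\label{attain}
\end{equation}
It remains to check that $c$ is continuously differentiable on $(0,1)$.
Here $c$ is the infimum of the affine majorants of the smooth function
$g:=\Phi\circ\Phi_{\mu,v}^{-1}$.
If $c(u)=g(u)$, every supporting line of $c$ at $u$ is the tangent of $g$ at
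$u$, so there is only one.
If $c(u)>g(u)$, the line through a sufficiently short chord of $c$ around $u$
lies above $g$ everywhere, so $c$ coincides with this line near $u$.
Thus $c$ is differentiable on $(0,1)$, and a differentiable concave function
has a continuous derivative.
\end{IEEEproof}

\subsection{Consequences of the Integral Formula}

Let $a\in\R$ and $v_1,v_2\ge0$.
Theorem~\ref{thm:Z} and Lemma~\ref{lem:J}(i) give
\begin{equation}
J(\Phi_{0,v_1},\Phi_{a,v_2})^2=
\begin{cases}
1-Z_{v_2/v_1}(a/\sqrt{v_1})&\text{if }v_1>0,\\
1-Z_{v_1/v_2}(a/\sqrt{v_2})&\text{if }v_2>0.
\end{cases}
\label{gauss}
\end{equation}
For the first line we replace $(X,Y)$ by $(X,Y)/\sqrt{v_1}$, and for the second
by $(a-Y,a-X)/\sqrt{v_2}$.
In particular, we recover the symmetry $Z_v(\mu)=Z_{1/v}(\mu/\sqrt v)$ for
$v>0$ from \cite{KH17}.
Likewise, Lemma~\ref{lem:J}(ii) recovers the limit $Z_v(\mu)\to\Phi(\mu)$ as
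$v\to0$.

The next proposition, proved in Appendix~\ref{app:cdf}, shows that
$Z_v^{-1}(\epsilon)$ is uniquely defined for $0<\epsilon<1$.

\begin{prp}\label{prp:cdf}
For each $v\ge0$, $Z_v$ is a continuous distribution function, and it is
strictly increasing on the set where it is positive.
\end{prp}

For numerical work, the following closed form from \cite{KH17} is useful.
We derive it in Appendix~\ref{app:closed}.

\begin{prp}\label{prp:closed}
For $\mu\in\R$,
\[
\sqrt{1-Z_v(\mu)}=
\begin{cases}
\int_{-\infty}^{\beta}\sqrt{\phi\,\phi_{\mu,v}}
+\sqrt{(1-\Phi(\beta))(1-\Phi_{\mu,v}(\beta))}&\text{if }0<v<1,\\[1mm]
e^{-\max\{\mu,0\}^2/8}&\text{if }v=1,\\[1mm]
\int_{\alpha}^{\infty}\sqrt{\phi\,\phi_{\mu,v}}
+\sqrt{\Phi(\alpha)\Phi_{\mu,v}(\alpha)}&\text{if }v>1.
\end{cases}
\]
Here $\beta$ is the unique solution of
$\phi/\phi_{\mu,v}=(1-\Phi)/(1-\Phi_{\mu,v})$ for $0<v<1$, and $\alpha$ is the
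unique solution of $\phi/\phi_{\mu,v}=\Phi/\Phi_{\mu,v}$ for $v>1$.
\end{prp}

\section{Conversions of Distributions: Non-Asymptotic Setting}\label{sec:oneshot}

In this section, $P$ and $Q$ are arbitrary distributions on finite sets $\calX$
and $\calY$.
The fidelity between distributions on $\calY$ is
$F(R,Q):=\sum_y\sqrt{R(y)Q(y)}$, and $\log$ has base $2$.
For real $l\ge0$ and $x\in\R$, put
\[
P[l]:=\max\{P(S)\mid S\subset\calX,\ |S|\le l\},\qquad G_P(x):=P[2^x].
\]
Thus $G_P$ is the distribution function of the logarithm of the rank of an
outcome, when outcomes are ranked by decreasing probability.

\subsection{Majorization Conversion}

We write $P\prec R$ if $P[l]\le R[l]$ for all $l$, that is, if $G_P\le G_R$.
A majorization conversion may take $P$ to any such $R$.
Its optimal fidelity is therefore
\[
F^{\calM}(P\to Q):=\sup\{F(R,Q)\mid R\text{ is a distribution on }\calY,\ P\prec R\}.
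\]
The argument for Theorem~\ref{thm:Z} also computes this quantity.

\begin{thm}\label{thm:M}
For all distributions $P$ and $Q$ on finite sets,
$F^{\calM}(P\to Q)=J(G_P,G_Q)$.
\end{thm}

\begin{IEEEproof}
Let $P\prec R$.
Given $x\in\R$, choose $S\subset\calY$ with $|S|\le2^x$ and $R(S)=G_R(x)$.
For every $t>0$,
\[
\sum_y\min\{R(y),tQ(y)\}\le1-R(S)+tQ(S)\le1-G_P(x)+tG_Q(x).
\]
Taking the infimum over $x$ and integrating against $\nu$, we get
$F(R,Q)\le J(G_P,G_Q)$ from \eqref{sqrt}.

Conversely, label $\calY=\{1,\dots,N\}$ so that $Q(1)\ge\dots\ge Q(N)$, and
take $c$ from Lemma~\ref{lem:c} with $(G,K)=(G_P,G_Q)$.
Define a distribution $R$ on $\calY$ by
\[
R(1)+\dots+R(l)=c(Q[l])\qquad(1\le l\le N).
\]
Since $c(Q[l])\ge P[l]$, we have $P\prec R$.
Also $R(l)\ge c(Q[l])-c(Q[l-1])$, where for $l=1$ we use $c(0)\ge0$.
The Schwarz inequality now gives
\[
F(R,Q)\ge\sum_{l=1}^N\int_{Q[l-1]}^{Q[l]}\sqrt{c'(u)}\,du
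=\int_0^1\sqrt{c'(u)}\,du\ge J(G_P,G_Q).
\]
In particular, the supremum is attained.
\end{IEEEproof}

\subsection{Deterministic Conversion}

A map $f:\calX\to\calY$ takes $P$ to the distribution
$W_f(P)(y):=P(f^{-1}(y))$.
We put
\[
F^{\calD}(P\to Q):=\max_fF(W_f(P),Q).
\]
The image $f(S)$ of a set $S$ has at most $|S|$ elements and has probability at
least $P(S)$.
Hence
\begin{equation}
P\prec W_f(P),\qquad F^{\calD}(P\to Q)\le F^{\calM}(P\to Q).
\label{DM}
\end{equation}
The last inequality can almost be reversed if the source is supplemented by an
independent random number whose probabilities are all small.

\begin{thm}\label{thm:D}
Let $P$, $Q$ and $T$ be distributions on finite sets, and let
$\delta:=\max_zT(z)$.
Then
\[
F^{\calD}(P\times T\to Q)\ge F^{\calM}(P\to Q)-\sqrt\delta.
\]
\end{thm}

\begin{IEEEproof}
Let $R$ be a distribution on $\calY$ with $P\prec R$.
Label $\calX$ and $\calY$ by $1,2,\dots$ so that $P$ and $R$ are
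non-increasing, and put $P(i):=0$ for $i>|\calX|$.
Divide $[0,1)$ into the intervals $I_i:=[P[i-1],P[i])$, and divide each $I_i$
into half-open intervals of lengths $P(i)T(z)$, which we call cells.
Set $f(i,z):=j$ if the left endpoint of the cell $(i,z)$ lies in
$[R[j-1],R[j])$.
On pairs of probability zero, $f$ is arbitrary.
Put $W:=W_f(P\times T)$.

Suppose $R(j)>0$.
The interval $[R[j-1],R[j])$ is covered by the cells mapped to $j$ together
with the one cell that contains the point $R[j-1]$.
Since $R[j-1]\ge P[j-1]$, that cell lies in some $I_i$ with $i\ge j$, so its
length is at most $\delta P(j)$.
Therefore
\[
R(j)\le W(j)+\delta P(j),
\]
and this also holds when $R(j)=0$.
By the subadditivity of the square root and the Schwarz inequality,
\[
F(R,Q)\le F(W,Q)+\sqrt\delta\sum_j\sqrt{P(j)Q(j)}\le F(W,Q)+\sqrt\delta.
\]
Taking the supremum over $R$ completes the proof.
\end{IEEEproof}

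\section{Conversions of Distributions: Asymptotic Setting}\label{sec:asymptotic}

\subsection{Asymptotic Expansion Formula}

Let $P^n$ be the $n$-fold product of $P$.
For $i\in\{\calD,\calM\}$ and $0<\tau<1$, the maximum conversion number is
\[
L_n^i(P,Q|\tau):=\max\{L\in\N\mid F^i(P^n\to Q^L)\ge\tau\}.
\]
Let $H(P)$ and $V(P)$ be the mean and the variance of $-\log P(X)$ for
$X\sim P$.
Note that $V(P)=0$ exactly when $P$ is uniform on its support.
As in \cite{KH17}, the entropies are assumed to be positive, and for $V(P)>0$
we put
\[
C_{P,Q}:=\frac{H(P)V(Q)}{H(Q)V(P)},\qquad D_{P,Q}:=\frac{H(Q)}{\sqrt{V(P)}}.
\]

\begin{thm}[Kumagai and Hayashi \cite{KH17}]\label{thm:main}
Let $P$ and $Q$ be distributions on finite sets with $H(P),H(Q)>0$ and
$V(P)+V(Q)>0$, and let $\tau\in(0,1)$.
For both $i=\calD$ and $i=\calM$,
\[
L_n^i(P,Q|\tau)=\frac{H(P)}{H(Q)}n+b_\tau\sqrt n+o(\sqrt n),
\]
where
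\begin{equation}
b_\tau=
\begin{cases}
\dfrac{Z_{C_{P,Q}}^{-1}(1-\tau^2)}{D_{P,Q}}&\text{if }V(P)>0,\\[4mm]
\left(\dfrac{H(P)}{H(Q)}\right)^{3/2}\dfrac{Z_{C_{Q,P}}^{-1}(1-\tau^2)}{D_{Q,P}}
&\text{if }V(Q)>0.
\end{cases}
\label{b}
\end{equation}
The two expressions agree when both apply.
\end{thm}

We first deduce the theorem from the following lemma, which is proved in the
remaining two subsections.

\begin{lem}\label{lem:key}
Let $P$ and $Q$ be as in Theorem~\ref{thm:main}, let $b\in\R$, and let $L_n$ be
integers with $L_n=\frac{H(P)}{H(Q)}n+b\sqrt n+o(\sqrt n)$.
For both $i=\calD$ and $i=\calM$,
\[
\lim_{n\to\infty}F^i(P^n\to Q^{L_n})=F_{P,Q}(b)
:=J\bigl(\Phi_{0,V(P)},\,\Phi_{bH(Q),\,H(P)V(Q)/H(Q)}\bigr).
\]
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By \eqref{gauss},
\[
F_{P,Q}(b)^2=
\begin{cases}
1-Z_{C_{P,Q}}(bD_{P,Q})&\text{if }V(P)>0,\\
1-Z_{C_{Q,P}}\bigl(bD_{Q,P}(H(Q)/H(P))^{3/2}\bigr)&\text{if }V(Q)>0.
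\end{cases}
\]
By Proposition~\ref{prp:cdf}, each applicable line of \eqref{b} is thus the
unique solution of $F_{P,Q}(b)=\tau$, and
$F_{P,Q}(b_\tau-\epsilon)>\tau>F_{P,Q}(b_\tau+\epsilon)$ for every
$\epsilon>0$.
Put $L_n^\pm:=\lfloor\frac{H(P)}{H(Q)}n+(b_\tau\pm\epsilon)\sqrt n\rfloor$.
For large $n$, Lemma~\ref{lem:key} gives
\[
F^{\calD}(P^n\to Q^{L_n^-})>\tau>F^{\calM}(P^n\to Q^{L_n^+}).
\]
Since $Q^L$ is a marginal of $Q^{L+1}$, \eqref{DM} gives
$G_{Q^{L+1}}\le G_{Q^L}$.
So $F^{\calM}(P^n\to Q^L)$ is non-increasing in $L$ by Theorem~\ref{thm:M}.
Together with \eqref{DM}, this yields
\[
L_n^-\le L_n^{\calD}(P,Q|\tau)\le L_n^{\calM}(P,Q|\tau)<L_n^+
\]
for large $n$.
As $\epsilon$ is arbitrary, the theorem follows.
\end{IEEEproof}

\subsection{Limit of Rank Distribution}

The next lemma is a standard information-spectrum estimate \cite{Han03,Hay08},
and a version of it is also used in \cite{KH17}.
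Its proof is in Appendix~\ref{app:rank}.

\begin{lem}\label{lem:rank}
Let $T$ be a distribution on a finite set with $H(T)>0$, where $V(T)=0$ is
allowed.
Let $h>0$ and $a\in\R$, and let $N_n$ be integers with
$N_nH(T)=nh+a\sqrt n+o(\sqrt n)$.
Then the distribution functions $x\mapsto G_{T^{N_n}}(nh+x\sqrt n)$ converge
weakly to $\Phi_{a,\,hV(T)/H(T)}$.
\end{lem}

\subsection{Limit of Optimal Fidelity}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:key}]
Let $N_n=n+o(\sqrt n)$ be integers, and put
\[
G_n(x):=G_{P^{N_n}}(nH(P)+x\sqrt n),\qquad
K_n(x):=G_{Q^{L_n}}(nH(P)+x\sqrt n).
\]
By Lemma~\ref{lem:rank} with $h=H(P)$, these converge weakly to $\Phi_{0,V(P)}$
and $\Phi_{bH(Q),\,H(P)V(Q)/H(Q)}$.
At least one of the limits is continuous, because $V(P)+V(Q)>0$.
Theorem~\ref{thm:M} and Lemma~\ref{lem:J} therefore give
\begin{equation}
F^{\calM}(P^{N_n}\to Q^{L_n})=J(G_n,K_n)\longrightarrow F_{P,Q}(b).
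\label{limM}
\end{equation}
Now let $k_n:=\lfloor n^{1/4}\rfloor$ and $p:=\max_xP(x)$, so that $p<1$.
Applying Theorem~\ref{thm:D} to $P^n=P^{n-k_n}\times P^{k_n}$ and using
\eqref{DM}, we obtain
\[
F^{\calM}(P^{n-k_n}\to Q^{L_n})-p^{k_n/2}
\le F^{\calD}(P^n\to Q^{L_n})\le F^{\calM}(P^n\to Q^{L_n}).
\]
Both outer terms tend to $F_{P,Q}(b)$ by \eqref{limM}.
\end{IEEEproof}

\begin{rem}
If $H(P),H(Q)>0$ but $V(P)=V(Q)=0$, neither formula of \cite{KH17} applies.
In this case both conversion numbers equal $\frac{H(P)}{H(Q)}n+O(1)$.
To see this, fix $k$ with $p^{k/2}\le1-\tau$.
If $LH(Q)\le(n-k)H(P)$, then $P^{n-k}\prec Q^L$, and Theorem~\ref{thm:D} gives
$F^{\calD}(P^n\to Q^L)\ge\tau$.
On the other hand, a distribution majorizing $P^n$ is supported on at most
$2^{nH(P)}$ points, so $F^{\calM}(P^n\to Q^L)^2\le2^{nH(P)-LH(Q)}$ by the
Schwarz inequality.
\end{rem}

\section{Application to Quantum Information Theory}\label{sec:quantum}

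Let $\psi$ and $\omega$ be pure states of finite-dimensional bipartite systems,
and let $P_\psi$ and $P_\omega$ be the distributions of their squared Schmidt
coefficients.
We use the following result of Vidal, Jonathan and Nielsen \cite{VJN00}, which
builds on Nielsen's theorem \cite{Nie99}:
\begin{equation}
\max_{\Gamma:\,\mathrm{LOCC}}
\sqrt{\langle\omega|\,\Gamma(|\psi\rangle\langle\psi|)\,|\omega\rangle}
=F^{\calM}(P_\psi\to P_\omega).
\label{VJN}
\end{equation}
Let $L_n(\psi,\omega|\tau)$ be the largest $L$ for which LOCC converts
$\psi^{\otimes n}$ to $\omega^{\otimes L}$ with fidelity at least $\tau$ in the
sense of \eqref{VJN}.
Since $P_{\psi^{\otimes n}}=P_\psi^n$, this number equals
$L_n^{\calM}(P_\psi,P_\omega|\tau)$.
Call a state maximally entangled if its non-zero Schmidt coefficients are all
equal.
Theorem~\ref{thm:main} then reads as follows.

\begin{cor}[\cite{KH17}]
Let $\psi$ and $\omega$ be finite-dimensional bipartite pure entangled states,
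not both maximally entangled, and let $\tau\in(0,1)$.
Then
\[
L_n(\psi,\omega|\tau)=\frac{H(P_\psi)}{H(P_\omega)}n+b_\tau\sqrt n+o(\sqrt n),
\]
where $b_\tau$ is given by \eqref{b} with $(P,Q)=(P_\psi,P_\omega)$.
\end{cor}

For LOCC cloning of a known state $\psi$ with $V(P_\psi)>0$, we take
$\omega=\psi$, so that $C_{P_\psi,P_\omega}=1$.
Proposition~\ref{prp:closed} then gives
$b_\tau=\sqrt{8V(P_\psi)\ln(1/\tau)}/H(P_\psi)$, where $\ln$ is the natural
logarithm.

\section{Conclusion}\label{sec:conclusion}

We have reproved the second-order conversion theorem of \cite{KH17} under its
original assumptions.
The Rayleigh-normal distribution appears because the optimal fidelity of
majorization conversion is the functional $J$ of two log-rank distributions,
and these distributions are asymptotically normal.
Deterministic conversions have the same second-order rate because $o(\sqrt n)$
copies of the source suffice for the rounding.

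Our remainder term is $o(\sqrt n)$, as in \cite{KH17}.
Theorems~\ref{thm:M} and~\ref{thm:D} hold at every block length, so it is
natural to combine them with quantitative central limit theorems.
We leave the true order of the remainder as an open question.

\appendices

\section{Proof of Lemmas: The Functional $J$}\label{app:J}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:c}]
Call an affine function $\ell$ admissible if $\ell\circ K\ge G$.
Clearly $c\circ K\ge G$.
Letting $x\to\pm\infty$ shows that every admissible $\ell$ has $\ell(0)\ge0$
and $\ell(1)\ge1$, and the constant $1$ is admissible.
Hence $u\le c(u)\le1$.
As an infimum of affine functions, $c$ is concave and upper semicontinuous, so
it is continuous, and indeed absolutely continuous, on $[0,1]$.
It is non-decreasing because it is concave and maximal at $1$.

Fix $t>0$, and let $u_t$ maximize $c(u)-tu$ on $[0,1]$.
Almost everywhere, $c'\ge t$ to the left of $u_t$ and $c'\le t$ to the right.
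Thus
\[
\int_0^1\min\{c'(u),t\}\,du=tu_t+1-c(u_t)\ge m_{G,K}(t),
\]
where the inequality holds because $u\mapsto1-m_{G,K}(t)+tu$ is admissible.
Integrating against $\nu$ and using \eqref{sqrt} and Tonelli's theorem
completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:J}]
By right continuity, the infimum in \eqref{J} does not change when countably
many $x$ are excluded.
So it may be taken over the common continuity points of $G$ and $K$.

(i) An increasing affine map only reparametrizes $x$.
For the pair $(-Y,-X)$, the infimum in \eqref{J} becomes
\[
\inf_x\{K(x)+t(1-G(x))\}=t\,m_{G,K}(1/t).
\]
The substitution $t\mapsto1/t$ shows that its $\nu$-integral is $J(G,K)$.

(ii) Fix $t>0$, and write $m_n:=m_{G_n,K_n}(t)$ and $m:=m_{G,K}(t)$.
By dominated convergence, it suffices to show that $m_n\to m$.
Evaluating at common continuity points gives $\limsup m_n\le m$.
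Next, choose $x_n$ with $1-G_n(x_n)+tK_n(x_n)\le m_n+1/n$.
Pass to a subsequence along which $m_n$ tends to its lower limit and
$x_n\to x\in[-\infty,\infty]$.
Comparing $x_n$ with continuity points on either side of $x$ gives
$\limsup G_n(x_n)\le G(x)$ and $\liminf K_n(x_n)\ge K(x-)$, where both bounds
are read as $0$ at $x=-\infty$ and as $1$ at $x=\infty$.
Hence
\[
\liminf m_n\ge1-G(x)+tK(x-).
\]
For finite $x$, the right-hand side is the value of $1-G+tK$ at $x$ if $K$ is
continuous, and its left limit if $G$ is continuous.
For infinite $x$, it is the limit of $1-G+tK$ at $x$.
In each case it is at least $m$.
\end{IEEEproof}

\section{Proof of Proposition: Invertibility of Rayleigh-Normal Distribution Function}\label{app:cdf}

\begin{IEEEproof}[Proof of Proposition~\ref{prp:cdf}]
The claim is clear for $v=0$.
Let $v>0$ and write $m_\mu:=m_{\Phi,\Phi_{\mu,v}}$.
By Theorem~\ref{thm:Z}, $\sqrt{1-Z_v(\mu)}=\int m_\mu\,d\nu$.
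This is continuous in $\mu$ by Lemma~\ref{lem:J}(ii), and non-increasing
because $\Phi_{\mu,v}(x)$ decreases in $\mu$.

Put $p:=1-\Phi(\mu/2)$ and $q:=\Phi_{\mu,v}(\mu/2)$.
Considering $x\le\mu/2$ and $x\ge\mu/2$ separately gives
\[
\min\{p,tq\}\le m_\mu(t)\le p+tq.
\]
Both $p$ and $q$ tend to $1$ as $\mu\to-\infty$ and to $0$ as $\mu\to\infty$.
By \eqref{dom} and dominated convergence, $Z_v(\mu)$ tends to $0$ and to $1$,
respectively.

Finally, suppose $Z_v(\mu)>0$ and $\mu'>\mu$.
Then $m_\mu(t)<\min\{1,t\}$ for some $t$, so the infimum defining $m_\mu(t)$ is
attained at a finite $x$.
Since $\Phi_{\mu',v}(x)<\Phi_{\mu,v}(x)$, we get $m_{\mu'}(t)<m_\mu(t)$.
By continuity, this strict inequality holds on an interval of $t$, and hence
$Z_v(\mu')>Z_v(\mu)$.
\end{IEEEproof}

\section{Proof of Lemma: Limit of Rank Distribution}\label{app:rank}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:rank}]
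Let $\xi_n:=-\log T^{N_n}(X)$ with $X\sim T^{N_n}$.
This is a sum of $N_n$ i.i.d.\ variables with mean $H(T)$ and variance $V(T)$,
and $N_n/n\to h/H(T)$.
By the central limit theorem, $(\xi_n-nh)/\sqrt n$ converges in distribution to
$\Phi_{a,\,hV(T)/H(T)}$.
If $V(T)=0$, this holds because the sequence is deterministic and tends to $a$.
For all $r\in\R$ and $\gamma>0$,
\[
\Pr\{\xi_n\le r\}\le G_{T^{N_n}}(r)\le\Pr\{\xi_n\le r+\gamma\}+2^{-\gamma}.
\]
The first inequality holds because at most $2^r$ outcomes have probability at
least $2^{-r}$.
The second holds because, in a set of at most $2^r$ outcomes, those of
probability less than $2^{-r-\gamma}$ have total probability at most
$2^{-\gamma}$.
Taking $r=nh+x\sqrt n$ and $\gamma=n^{1/4}$ gives convergence at every
continuity point $x$ of the limit.
\end{IEEEproof}

\section{Proof of Proposition: Closed Form of Rayleigh-Normal Distribution Function}\label{app:closed}

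\begin{IEEEproof}[Proof of Proposition~\ref{prp:closed}]
By Theorem~\ref{thm:Z}, equality holds in \eqref{attain}.
Thus $\sqrt{1-Z_v(\mu)}=\int_0^1\sqrt{c'}$, where $c$ is the least concave
majorant of $g=\Phi\circ\Phi_{\mu,v}^{-1}$, extended by $g(0)=0$ and $g(1)=1$.
The slope of $g$ at $\Phi_{\mu,v}(x)$ is $\rho(x):=\phi(x)/\phi_{\mu,v}(x)$.

Let $v=1$.
If $\mu\le0$, then $g(u)\le u$, so $c(u)=u$ and the integral is $1$.
If $\mu>0$, then $\rho$ decreases, so $c=g$ and the integral is
$\calF(\phi,\phi_{\mu,1})=e^{-\mu^2/8}$.

Let $0<v<1$.
Then $\ln\rho$ is a strictly convex quadratic with its minimum at
$x_0:=\mu/(1-v)$.
Hence $g$ is concave on $[0,u_0]$ and convex on $[u_0,1]$, where
$u_0:=\Phi_{\mu,v}(x_0)$.
Consider
\[
\eta(x):=1-\Phi(x)-\rho(x)(1-\Phi_{\mu,v}(x))
=\int_x^\infty(\rho(y)-\rho(x))\,\phi_{\mu,v}(y)\,dy.
\]
This function tends to $-\infty$ as $x\to-\infty$, has the positive derivative
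$-\rho'(x)(1-\Phi_{\mu,v}(x))$ for $x<x_0$, and is positive for $x\ge x_0$.
So it has a unique zero $\beta$, and $\beta<x_0$.
The equation $\eta(\beta)=0$ says that the tangent of $g$ at
$u_\beta:=\Phi_{\mu,v}(\beta)$ passes through $(1,1)$.
This tangent lies above $g$ on $[0,u_0]$ by concavity, and then on $[u_0,1]$ by
convexity.
Following $g$ on $[0,u_\beta]$ and the tangent on $[u_\beta,1]$ therefore gives
a concave majorant of $g$.
It is the least one, because its straight part is a chord of $g$.
Integrating the square root of its slope gives the stated formula.

Let $v>1$.
Apply the previous case to $Z_v(\mu)=Z_{1/v}(\mu/\sqrt v)$.
The decreasing substitution $x\mapsto\mu-\sqrt v\,x$ carries the normal laws
with parameters $(0,1)$ and $(\mu/\sqrt v,1/v)$ to those with parameters
$(\mu,v)$ and $(0,1)$.
It therefore turns the equation and the formula for $\beta$ into those for
$\alpha$.
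\end{IEEEproof}

\end{document}
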